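# Multiple Descent from Training the First Layer: Two-layer Neural Networks with Sparse Nonlinearity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that the population risk of a two-layer network can diverge at arbitrarily many widths when only the first layer is trained. We consider Gaussian inputs and a noisy linear teacher, with $n$ samples, $d$ features and $h$ neurons, where $d/n\to\gamma_1<1$ and $h/n\to\gamma_2$. In this setting Ba et al. (2020) found the risk of first-layer training to be independent of $\gamma_2$, for activations whose derivative saturates exponentially fast. We show that a polynomial rate does not suffice. For any finite set of widths, we construct one smooth, monotone, Lipschitz activation whose derivative saturates polynomially, such that gradient flow from a symmetric Gaussian initialization of variance $d^7$ has a limiting risk that diverges as $\gamma_2$ approaches each of these widths. We compute this risk exactly. A leaky ReLU network with a large frozen bias and initial variance $d^\alpha$, $\alpha>4$, gives a *double descent* curve with a single peak. In both cases each sample reaches the nonlinear part of only finitely many neurons on average, and a peak occurs when the samples that reach no sufficiently nonlinear neuron number $d$.

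## 1 Introduction

In linear and random feature regression, the risk of the minimum-norm solution diverges when the number of parameters matches the number of samples (Hastie et al., 2022; Mei and Montanari, 2022). Training the second layer of a two-layer network is such a problem, so its risk has a peak at $h\approx n$.

Ba et al. (2020) asked whether the peak survives when the first layer is trained instead. They studied a vanishing initialization and a non-vanishing one, $w_i\sim\mathcal N(0,d^\alpha I_d)$ with $\alpha>0$, and obtained risk formulas that do not involve the width. In the second case their explanation is that the tangent model has $dh\gg n$ parameters and is nonlinear, which keeps its kernel matrix invertible. Montanari and Zhong (2022) later proved a general result of this kind for a fixed activation and weights of unit norm.

These results suggest that first-layer training in the kernel regime has no peak at $h\asymp n$, whatever the nonlinearity. In this work we show that this extension is false. We keep the data, the teacher, the second layer and the family of non-vanishing initializations of Ba et al. (2020), take $\gamma_1<1$ and a large $\alpha$, and change the activation. Our findings are as follows.

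- For a leaky ReLU with a large frozen bias and $\alpha>4$, gradient flow has an interpolation threshold at a finite $\gamma_2$. The risk increases strictly before the threshold, diverges there, and decreases strictly afterwards (Theorem 1, Proposition 2).
- Without biases, and for $\alpha=7$, a specially constructed smooth activation places infinite peaks at any prescribed finite set of widths. It meets the activation assumption of Ba et al. (2020), except that its derivative saturates at rate $|z|^{-1/10}$ instead of $e^{-|z|}$ (Theorem 3).
- Both results follow from one risk formula for networks with sparse nonlinearity (Theorem 4). For the tangent model alone, the formula gives a peak even for a piecewise linear activation that saturates exactly, at $\alpha=1$ (Corollary 5).

The networks have of order $n^2$ trainable parameters at every peak, so parameter counting does not locate the peaks.

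### 1.1 Related Works

**Width in the Kernel Regime.** Linearized training goes back to Jacot et al. (2018), and we use the symmetric initialization of Chizat et al. (2019). For the first-layer tangent model, Montanari and Zhong (2022) show that the kernel is invertible and the test error matches its infinite-width value once $hd\ge n\,\mathrm{polylog}\,n$. Their activation is fixed and their preactivations have unit scale, so there is no conflict with our examples. Adlam and Pennington (2020) find peaks at two scales for the full tangent kernel. The one at $h\asymp n$ comes from the second-layer features, which are absent here. Outside the kernel regime, Martin et al. (2026) describe double descent for quadratic networks.

**Multiple Descent.** Liang et al. (2020) study multiple descent in the sample size for kernel interpolation. Chen et al. (2021) design risk curves for linear regression by choosing the feature distribution. Meng et al. (2024) obtain several peaks in second-layer training by combining random features of separated scales, and we borrow this idea of separating scales. In those models a peak marks a group of parameters whose size reaches $n$. In ours it marks a group of samples whose size falls to $d$.

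**Sparse Activations.** Song et al. (2021) and Yang et al. (2023) prove convergence for ReLU networks with a large bias, and the latter also bound the generalization error. Their biases leave polynomially many neurons active on each sample. We take the bias far enough that the expected number stays bounded.

**Weighted Regression.** The risk of weighted least squares is a quadratic instance of the leave-one-out equations of El Karoui et al. (2013). El Karoui and Purdom (2018) treat the Poisson weights of the bootstrap, which also produce a singularity. Our weights are reciprocals of compound Poisson variables. They can be infinite and they depend on the inputs, so we prove the version that we need (Lemma 7).

## 2 Preliminaries: Two-layer Neural Network

Let $h=2m$. The network has second-layer coefficients fixed at $\pm1/\sqrt h$:
$$f(x)=\frac1{\sqrt h}\sum_{i=1}^m\Big[\phi(\langle w_i^+,x\rangle)-\phi(\langle w_i^-,x\rangle)\Big].\tag{1}$$
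The weights $w_i^\pm$ follow gradient flow on $L=\frac1{2n}\sum_{j=1}^n(y_j-f(x_j))^2$, and $\hat f$ denotes the limit as $t\to\infty$. We write $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ and number the assumptions as in Ba et al. (2020).

**(A1) Gaussian Features:** $x_j\sim\mathcal N(0,I_d)$ independently.

**(A2) Linear Teacher:** $y_j=\langle\beta,x_j\rangle+\varepsilon_j$ with $\|\beta\|$ fixed. The noise is i.i.d. from a fixed law with mean zero and variance $\sigma^2>0$, independent of everything else.

**(A3) Exponential Saturation:** $\phi$ is smooth, Lipschitz and monotone, $\phi'(0)\ne0$, and $|\phi'(\pm z)-\phi'(\pm\infty)|=O(e^{-z})$. This is the assumption that we relax.

**(A4) Symmetric Non-vanishing Initialization:** $w_i^+(0)=w_i^-(0)=w_i$, where the $w_i\sim\mathcal N(0,d^\alpha I_d)$ are independent of each other and of the data.

The preactivations then have scale $s=d^{(1+\alpha)/2}$. The population risk is $R(f)=\mathbb E_x(\langle\beta,x\rangle-f(x))^2$. Throughout,
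$$n,d,h\to\infty,\qquad d/n\to\gamma_1\in(0,1),\qquad h/n\to\gamma_2\in(0,\infty).$$
Limits hold in probability over the data and the initialization, and "w.h.p." means with probability tending to one. The variable $G$ is standard Gaussian.

**The tangent model.** Substituting $w_i^\pm=w_i\pm v_i/\sqrt2$ in (1) and linearizing gives
$$f^{\rm lin}(x;V)=\frac1{\sqrt m}\sum_{i=1}^m\phi'(\langle w_i,x\rangle)\langle v_i,x\rangle,\qquad V=[v_1,\dots,v_m].\tag{2}$$
Let $\hat V$ be the least squares solution of minimum Frobenius norm, and $\hat f^{\rm lin}=f^{\rm lin}(\cdot;\hat V)$.

**A risk functional.** Call a random variable $Z\in[0,\infty]$ *admissible* if
$$\pi_0:=\mathbb P(Z=0)<\gamma_1<\mathbb P(Z<\infty)=:\pi_1.$$
The map $\lambda\mapsto\mathbb E(1+\lambda Z)^{-1}$ decreases strictly from $\pi_1$ to $\pi_0$, so there is a unique $\lambda>0$ at which $H=(1+\lambda Z)^{-1}$ has mean $\gamma_1$. Define
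$$\mathcal R(Z)=\frac{\mathbb EH^2}{\gamma_1-\mathbb EH^2}.\tag{3}$$
This is finite because $0<H<1$ with positive probability. It is unchanged by rescaling $Z$. For constant $Z$ it equals $\gamma_1/(1-\gamma_1)$, the least squares risk in units of $\sigma^2$. Since $\mathbb EH^2\ge\pi_0$, and $\mathbb EH^2\ge\gamma_1^2/\pi_1$ by Cauchy–Schwarz,
$$\mathcal R(Z)\ge\max\Big\{\frac{\pi_0}{\gamma_1-\pi_0},\ \frac{\gamma_1}{\pi_1-\gamma_1}\Big\}.\tag{4}$$

Section 3 treats the leaky ReLU, Section 4 the bias-free network, and Section 5 the general formula. All proofs are in the appendix.

## 3 Warm-up: Leaky ReLU with a Frozen Bias

Fix $c_1>0$ and define $\zeta$ by $\mathbb P(G>\zeta)=2c_1/d$, so that $\zeta\sim\sqrt{2\log d}$. Let
$$\phi(z)=z+(z-s\zeta)_+.\tag{5}$$
Up to a constant that cancels in (1), this is a leaky ReLU with slopes $1$ and $2$ and bias $-s\zeta$.

**Theorem 1.** *Given (A1)(A2)(A4) with $\alpha>4$ and the activation (5), let $\mu=c_1\gamma_2/\gamma_1$ and $g=\gamma_1\log(1/\gamma_1)/c_1$. For $\gamma_2\ne g$, gradient flow converges w.h.p. and*
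$$R(\hat f)\to\begin{cases}\sigma^2\,\dfrac{\gamma_1}{e^{-\mu}-\gamma_1},&\gamma_2<g,\\[2ex] \sigma^2\,\mathcal R(N),\quad N\sim\mathrm{Poisson}(\mu),&\gamma_2>g.\end{cases}\tag{6}$$
*The final training loss tends to $\sigma^2(e^{-\mu}-\gamma_1)/2$ if $\gamma_2<g$, and is zero w.h.p. if $\gamma_2>g$.*

**Proposition 2.** *The limit in (6) is strictly increasing on $(0,g)$ and strictly decreasing on $(g,\infty)$. It diverges as $\gamma_2\to g$ from either side, and tends to $\sigma^2\gamma_1/(1-\gamma_1)$ as $\gamma_2\to0$ and as $\gamma_2\to\infty$.*

The mechanism is as follows. Call a sample *covered* if it lies beyond the kink of some neuron. That neuron can fit the sample's label while barely affecting other predictions. The remaining samples, about $ne^{-\mu}$ of them, must be fitted by the linear part of the network, which has $d$ degrees of freedom. Widening the network removes samples from this linear regression, and the risk diverges when $d$ are left. Past that point the linear part interpolates the uncovered samples, and its remaining freedom is determined by the covered ones.

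## 4 Bias-free Network: Prescribed Peaks

The activation (5) depends on the dimension through the bias. The next theorem uses a single function for all problem sizes.

**Theorem 3.** *Fix $\gamma_1\in(0,1)$ and any $g_1>\dots>g_K>0$. There is a $C^\infty$ activation $\phi$, not depending on $n,d,h$ or $\gamma_2$, with*
$$1\le\phi'\le2,\qquad|\phi'(z)-1|=O(|z|^{-1/10})\quad\text{as }|z|\to\infty,$$
*for which the following holds under (A1)(A2)(A4) with $\alpha=7$. For every $\gamma_2\notin\{g_1,\dots,g_K\}$, gradient flow converges w.h.p., and $R(\hat f)$ tends to the finite limit $R_\infty(\gamma_2)$ given by (8) below. Moreover:*

1. *$\liminf_{\gamma_2\to g_k}|\gamma_2-g_k|\,R_\infty(\gamma_2)>0$ for every $k$;*
2. *$R_\infty(\gamma_2)\to\sigma^2\gamma_1/(1-\gamma_1)$ as $\gamma_2\to0$ and as $\gamma_2\to\infty$;*
3. *the final training loss is zero w.h.p. if $\gamma_2>g_K$, and has a positive limit if $\gamma_2<g_K$.*

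Thus, with polynomial saturation in (A3), the risk need not be independent of the width, and need not even be bounded in it.

The derivative of $\phi$ equals $1$ except on rare, long plateaus, which play the role of the region beyond the kink. The plateaus come in $K$ types of widely separated heights. A sample that reaches only low plateaus is expensive to fit, and acts almost as an uncovered sample. Each type therefore has its own threshold.

***Remark.*** Only the peak at $g_K$ is an interpolation threshold. The other $K-1$ peaks lie in the range of widths where the training loss is already zero.

## 5 Sparse Nonlinearity: The General Formula

Let $\phi$ be Lipschitz, possibly depending on $n$, with $\phi'=1+\xi$ and $0\le\xi\le1$. The following conditions concern $u=stG$. They must hold along every sequence $t=t_n$ with $|t-1|\le n^{-1/3}$.

**(S1) Sparse Slopes:** The set $\{\xi>0\}$ is partitioned into $\mathcal A_1,\dots,\mathcal A_K$. There are scales $n^{-0.45}\le\tau_k\le1$ with $\tau_{k+1}/\tau_k\to0$, constants $c_k>0$, and probability laws $\nu_k$ on $(0,\infty)$ such that
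$$d\,\mathbb P(u\in\mathcal A_k)\to2c_k,\qquad\mathrm{Law}\big(\xi(u)^2/\tau_k^2\,\big|\,u\in\mathcal A_k\big)\Rightarrow\nu_k,\qquad\mathbb P\big(0<\xi(u)<n^{-0.45}\big)=o(n^{-2}).$$

**(S2) Margin:** With $\Delta=n^{3/2}$, the probability that $\phi'$ is not constant on $[u-\Delta,u+\Delta]$ is $o(n^{-2})$.

Set $M_0=0$, $g_0=\infty$, and
$$\mu_k=\frac{c_k\gamma_2}{\gamma_1},\qquad M_k=\mu_1+\dots+\mu_k,\qquad g_k=\frac{\gamma_1\log(1/\gamma_1)}{c_1+\dots+c_k}.\tag{7}$$
Then $e^{-M_k}<\gamma_1$ exactly when $\gamma_2>g_k$.

Let $Z_k=\infty$ with probability $1-e^{-M_{k-1}}$. Otherwise let $Z_k$ be the sum of a $\mathrm{Poisson}(\mu_k)$ number of independent draws from $\nu_k$. This variable has $\pi_0=e^{-M_k}$ and $\pi_1=e^{-M_{k-1}}$, so it is admissible for $g_k<\gamma_2<g_{k-1}$. Define
$$R_\infty(\gamma_2)=\begin{cases}\sigma^2\,\dfrac{\gamma_1}{e^{-M_K}-\gamma_1},&\gamma_2<g_K,\\[2ex]\sigma^2\,\mathcal R(Z_k),&g_k<\gamma_2<g_{k-1}.\end{cases}\tag{8}$$

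**Theorem 4.** *Given (A1)(A2)(A4)(S1) and $\gamma_2\notin\{g_1,\dots,g_K\}$, we have $R(\hat f^{\rm lin})\to R_\infty(\gamma_2)$. The training loss of $\hat f^{\rm lin}$ is zero w.h.p. if $\gamma_2>g_K$, and tends to $\sigma^2(e^{-M_K}-\gamma_1)/2$ if $\gamma_2<g_K$. If (S2) also holds, then gradient flow on the network (1) converges w.h.p., and the same conclusions hold for $\hat f$.*

For the tangent model, which does not need (S2), even exact saturation leaves room for a peak.

**Corollary 5.** *Let $\phi(z)=z+\max\{-1,\min\{z,1\}\}$. Given (A1)(A2)(A4) with $\alpha=1$, and $\gamma_2\ne g$, the risk $R(\hat f^{\rm lin})$ has the limit (6) with $c_1=1/\sqrt{2\pi}$. This limit diverges at $g=\sqrt{2\pi}\,\gamma_1\log(1/\gamma_1)$.*

This activation fails (A3) only through its two kinks. The three examples compare as follows.

| Activation | Initialization | Model | Peaks in $\gamma_2$ |
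|---|---|---|---|
| Leaky ReLU with frozen bias | $\alpha>4$ | network | one |
| Fixed, smooth, polynomial saturation | $\alpha=7$ | network | any finite set |
| Identity plus hard tanh | $\alpha=1$ | tangent model | one |

## 6 Discussion and Future Works

We computed the risk of first-layer training for networks with sparse nonlinearity, and found that it can diverge at any finite set of widths. Having $dh\gg n$ parameters and a nonlinear activation is therefore not enough to make the width irrelevant. It also matters how many neurons act nonlinearly on each sample.

Our results are examples, and we do not claim that they describe common practice. The activation in Theorem 3 is designed for the purpose, and the initializations in Theorems 1 and 3 are very large. We did not optimize the exponents $4$, $7$ and $1/10$. None of our activations satisfies (A3) literally, so they limit extensions of Theorem 8 of Ba et al. (2020) without contradicting it. We leave open whether the nonlinear flow can have an infinite peak in $\gamma_2$ under (A3), and how fast the risk grows with $n$ at $\gamma_2=g_k$.

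## A Background

Below, $c$ and $C$ are positive constants that do not depend on $n$ and may change between lines.

### A.1 Gaussian Matrices

By standard Gaussian concentration and the law of large numbers, w.h.p. $\|X\|\le3\sqrt n$, $\|\varepsilon\|^2\le2\sigma^2n$, and
$$\max_{j,j'}\Big|\frac{\langle x_j,x_{j'}\rangle}d-\delta_{jj'}\Big|+\max_{i,i'}\Big|\frac{\langle w_i,w_{i'}\rangle}{s^2}-\delta_{ii'}\Big|\le C\sqrt{\frac{\log n}n}.\tag{9}$$
Given $x_j$, or given $w_i$, the preactivation $\langle w_i,x_j\rangle$ is centered Gaussian. By (9), it has the form $stG$ with $|t-1|\le n^{-1/3}$ in either case.

We will select samples according to their activations, so we need a bound that is uniform over subsets. Let $X_S$ consist of the columns of $X$ indexed by $S$.

**Lemma 6.** *For every small $\eta>0$ there is $c>0$ such that, w.h.p., every nonempty $S\subset[n]$ with $\big||S|-d\big|\ge\eta n$ satisfies $\sigma_{\min(|S|,d)}(X_S)\ge c\sqrt n$.*

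**Proof.** By monotonicity it suffices to treat $|S|=\lceil d+\eta n\rceil$ and $|S|=\lfloor d-\eta n\rfloor$. For a $k\times(k+p)$ standard Gaussian matrix $B$ with $p\ge4$, and for $a\ge1$, Halko et al. (2011, Proposition 10.4) give
$$\mathbb P\Big(\|B^\dagger\|\ge\frac{e\sqrt{k+p}}{p+1}\,a\Big)\le a^{-(p+1)}.$$
Here $p\ge\eta n$ and $k+p\le n$. Taking $a=3^{1/\eta}$ makes the right side at most $3^{-n}$, and there are at most $2^n$ subsets. □

### A.2 Three Elementary Facts

**Weakly correlated Gaussians.** If $G,G'$ are jointly Gaussian, each standard, with correlation at most $n^{-1/3}$ in absolute value, then for large $n$ and all Borel sets $B,B'$,
$$\mathbb P(G\in B,\,G'\in B')\le2\,\mathbb P(G\in B)\,\mathbb P(G'\in B')+n^{-3}.\tag{10}$$
Indeed, on the square $|G|,|G'|\le3\sqrt{\log n}$ the joint density is at most twice the product density. The complement of the square has probability at most $n^{-3}$.

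**Quadratic forms in the noise.** If $Q$ is symmetric, independent of $\varepsilon$, and $\|Q\|\le C/n$ w.h.p., then
$$\varepsilon^\top Q\varepsilon-\sigma^2\operatorname{tr}Q\to0.\tag{11}$$
The off-diagonal part has conditional variance at most $2\sigma^4\|Q\|_F^2=O(1/n)$. The diagonal part is a sum of centered i.i.d. integrable variables with coefficients $O(1/n)$, so it vanishes by truncation.

**Continuity of $\mathcal R$.** If a sequence of laws converges weakly on $[0,\infty]$ to that of an admissible $Z$, then it is eventually admissible by the portmanteau theorem. The monotone functions that define $\lambda$ converge pointwise, so their roots converge. Since $(1+\lambda z)^{-1}$ is jointly continuous on $(0,\infty)\times[0,\infty]$, the values of $\mathcal R$ converge to $\mathcal R(Z)$.

## B Proof of Main Results

### B.1 Proof of Theorem 4

Write $\xi_{ij}=\xi(\langle w_i,x_j\rangle)$, $\Xi=(\xi_{ij})\in\mathbb R^{m\times n}$ and $N_j=\sum_i\xi_{ij}^2$. Let $\mathcal C=\{j:N_j>0\}$ be the set of covered samples and $\mathcal U$ its complement. We work on the events of Section A.1.

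**Step 1. The activation pattern.** Given $X$, the entries of a column of $\Xi$ are independent, and each is nonzero with probability $O(1/n)$. Given the initialization, the same holds for a row. By the binomial tail bound and (S1), w.h.p.

- every row and every column of $\Xi$ has at most $\log n$ nonzero entries;
- every nonzero entry is at least $n^{-0.45}$.

Fix $k$ and put $z_j=N_j/\tau_k^2$. We claim that the empirical law of $(z_j)$ converges weakly on $[0,\infty]$ to the law of $Z_k$.

For $\omega>0$ let $a_{ij}=1-\exp(-\omega\xi_{ij}^2/\tau_k^2)$. In (S1), the types $l<k$ have $\tau_l/\tau_k\to\infty$ and the types $l>k$ have $\tau_l/\tau_k\to0$. Hence, uniformly in $j$,
$$m\,\mathbb E[a_{ij}\mid X]\to M_{k-1}+\mu_k\int(1-e^{-\omega x})\,\nu_k(dx)=-\log\mathbb Ee^{-\omega Z_k}.$$
For $j\ne j'$, (9) and (10) give $\mathbb E[a_{ij}a_{ij'}\mid X]=O(n^{-2})$.

Now $e^{-\omega z_j}=\prod_i(1-a_{ij})$, and the neurons are independent given $X$. So the conditional means of $e^{-\omega z_j}$ and $e^{-\omega(z_j+z_{j'})}$ tend to $\mathbb Ee^{-\omega Z_k}$ and to its square. By Chebyshev's inequality, $n^{-1}\sum_je^{-\omega z_j}\to\mathbb Ee^{-\omega Z_k}$. These exponentials and the constants span a dense subspace of $C[0,\infty]$, which proves the claim.

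The same argument with $a_{ij}=\mathbf 1\{\xi_{ij}>0\}$ gives
$$|\mathcal U|/n\to e^{-M_K}.\tag{12}$$

**Step 2. Separating the linear part.** Decompose $V=b\mathbf 1^\top/\sqrt m+\tilde V$ with $b\in\mathbb R^d$ and $\tilde V\mathbf 1=0$. Then $\|V\|_F^2=\|b\|^2+\|\tilde V\|_F^2$, and
$$f^{\rm lin}(x_j;V)=A_j\langle b,x_j\rangle+(T\tilde V)_j,$$
where
$$A_j=1+\frac1m\sum_i\xi_{ij},\qquad(T\tilde V)_j=\frac1{\sqrt m}\sum_i\xi_{ij}\langle\tilde v_i,x_j\rangle.$$
For $j\in\mathcal U$ we have $A_j=1$ and $(T\tilde V)_j=0$.

Restrict to the coordinates in $\mathcal C$. Let $D=\operatorname{diag}(N_j)$, let $\bar\Xi=\Xi D^{-1/2}$, which has unit columns, and let $e=\bar\Xi^\top\mathbf 1$. The Gram matrix of $T$ on the subspace $\{\tilde V\mathbf 1=0\}$ is
$$TT^\top=\frac dm\,D^{1/2}\Big[\frac{X^\top X}d\circ\Big(\bar\Xi^\top\bar\Xi-\frac{ee^\top}m\Big)\Big]D^{1/2},$$
where $\circ$ is the entrywise product.

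The matrix $\bar\Xi^\top\bar\Xi$ has unit diagonal, entries in $[0,1]$, and at most $\log^2n$ nonzero entries per row. By (9), its entrywise product with $X^\top X/d$ is within $O(n^{-1/2}\log^{5/2}n)$ of the identity in operator norm. The other term is $\operatorname{diag}(e)X^\top X\operatorname{diag}(e)/(dm)$. It has norm $O(\log n/n)$, since $e_j^2\le\log n$.

The bracket is therefore $I+o(1)$ in operator norm. So $T$ maps onto $\mathbb R^{\mathcal C}$, and uniformly in $\rho\in\mathbb R^{\mathcal C}$,
$$\min\big\{\|\tilde V\|_F^2:\ \tilde V\mathbf 1=0,\ T\tilde V=\rho\big\}=(1+o(1))\,\frac md\sum_{j\in\mathcal C}\frac{\rho_j^2}{N_j}.\tag{13}$$

**Step 3. Risk of the linear part.** Let $\hat b$ be the linear part of $\hat V$. We show that
$$\|\hat b-\beta\|^2\to R_\infty(\gamma_2),\qquad\|\hat V\|_F^2\le Cn^{1.9}\ \text{ w.h.p.}\tag{14}$$

*Case I: $\gamma_2<g_K$.* By (12), $|\mathcal U|\ge d+\eta n$ w.h.p. for some $\eta>0$. The covered samples can be fitted exactly whatever $b$ is, so $\hat b$ is the ordinary least squares estimator on $\mathcal U$.

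Apply Lemma 7 with $z_j=1$ on $\mathcal U$ and $z_j=\infty$ on $\mathcal C$. In (3), $H$ equals $\gamma_1e^{M_K}$ with probability $e^{-M_K}$ and is zero otherwise. This gives the first line of (8). The norm bound follows from (13), because $N_j\ge n^{-0.9}$ on $\mathcal C$ and the vector $(y_j-A_j\langle\hat b,x_j\rangle)_j$ has squared norm $O(n)$.

The training loss is $\varepsilon_{\mathcal U}^\top P\varepsilon_{\mathcal U}/2n$, where $P$ is a projection of rank $|\mathcal U|-d$ that is independent of $\varepsilon$. Its limit follows from (11) and (12).

*Case II: $g_k<\gamma_2<g_{k-1}$.* Now $|\mathcal U|\le d-\eta n$ w.h.p. By Lemma 6 some $b$ fits $\mathcal U$ exactly, so the tangent model interpolates. With $z_j=N_j/\tau_k^2$, define
$$F(b)=\frac1n\sum_j\frac{(y_j-\langle b,x_j\rangle)^2}{z_j},\qquad F_A(b)=\frac1n\sum_j\frac{(y_j-A_j\langle b,x_j\rangle)^2}{z_j}.$$
A term with $z_j=0$ is read as a constraint. Both functions are finite exactly when $b$ fits $\mathcal U$.

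For $j\in\mathcal C$, Cauchy–Schwarz gives $(A_j-1)^2/z_j\le\log n/m^2$. Hence, where the two functions are finite,
$$\big|\sqrt{F_A(b)}-\sqrt{F(b)}\big|\le C\|b\|\sqrt{\log n}/n.\tag{15}$$
Put $\theta_n=d\tau_k^2/(mn)$, so that $cn^{-1.9}\le\theta_n\le C/n$. Let $J(b)$ be $\theta_n$ times the least value of $\|V\|_F^2$ among interpolants with linear part $b$. Then $\hat b$ minimizes $J$, and by (13),
$$J(b)=\theta_n\|b\|^2+(1+o(1))F_A(b)\quad\text{uniformly in }b.$$

By Step 1, Lemma 7 applies with $Z=Z_k$. Its first assertion shows that $\min F$ and the minimizer $b^\circ$ of $F$ are bounded. Therefore
$$\theta_n\|\hat V\|_F^2=J(\hat b)\le J(b^\circ)=\min F+o(1)\le C,$$
which is the norm bound in (14).

With (15), this also gives $\sqrt{F(\hat b)}\le\sqrt{\min F}+o(1)(1+\|\hat b\|)$. Since $F(\hat b)\ge c\|\hat b-\beta\|^2-C$, the vector $\hat b$ is bounded, and so $F(\hat b)\le\min F+o(1)$. Lemma 7 now yields $\|\hat b-\beta\|^2\to\sigma^2\mathcal R(Z_k)$.

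**Step 4. From the tangent model to the network.** Assume (S2). By a union bound over the $mn$ pairs, w.h.p. $\phi'$ is constant within distance $\Delta$ of every $\langle w_i,x_j\rangle$.

Let $V(t)$ be gradient flow for the tangent model, started at zero. In the singular basis of the feature matrix, each coordinate of $V(t)$ moves monotonically to that of $\hat V$. So $V(t)\to\hat V$ and $\|V(t)\|_F\le\|\hat V\|_F$. By (14), for all $i,j,t$,
$$|\langle v_i(t),x_j\rangle|\le Cn^{1.45}<\Delta/2.$$
In a neighborhood of the path $w_i^\pm(t)=w_i\pm v_i(t)/\sqrt2$, the training outputs of the network are thus affine in the weights and agree with their linearization. The path solves the gradient flow equation of the network. It is the only solution, because the loss is quadratic near it. Hence the flow converges to $w_i\pm\hat v_i/\sqrt2$, with the same training loss as the tangent model.

**Step 5. The nonlinear part on a test point.** Fix the training data and the initialization. Let $x$ be a fresh input and $u_i=\langle w_i,x\rangle$. Write the predictor, either $\hat f^{\rm lin}$ or $\hat f$, as $\langle\hat b,x\rangle+q(x)$. Since $0\le\xi\le1$, we always have $|q(x)|\le\|\hat V\|_F\|x\|$.

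Let $\mathcal E$ be the event that $|\langle\hat v_i,x\rangle|\le\|\hat v_i\|\log n$ for all $i$. Its complement has probability at most $2me^{-(\log n)^2/2}$, so it contributes $o(1)$ to $\mathbb E_xq^2$ by Cauchy–Schwarz. On $\mathcal E$ we have $|\langle\hat v_i,x\rangle|\le\Delta$, and therefore
$$|q(x)|\le\frac{\log n}{\sqrt m}\sum_i\|\hat v_i\|\,I_i.$$
For the tangent model, $I_i$ is the indicator of $\xi(u_i)>0$. For the network, it is the indicator that $\xi$ is not identically zero on $[u_i-\Delta,u_i+\Delta]$.

By (S1), together with (S2) in the second case, $\mathbb E_xI_i\le C/n$. By (9) and (10), $\mathbb E_xI_iI_{i'}\le C/n^2$ for $i\ne i'$. Thus
$$\mathbb E_xq^2\le\frac{C\log^2n}m\Big(\frac{\|\hat V\|_F^2}n+\frac{m\|\hat V\|_F^2}{n^2}\Big)+o(1)\to0.$$
The risk is $\|\hat b-\beta\|^2+o(1)$, and (14) completes the proof. □

### B.2 Proof of Theorem 1 and Corollary 5

In both cases $K=1$, $\tau_1=1$ and $\nu_1=\delta_1$. So $Z_1$ is Poisson, and (8) reduces to (6).

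For the activation (5), $\mathcal A_1=(s\zeta,\infty)$. Since $\zeta/t-\zeta=o(1/\zeta)$, we have $\mathbb P(G>\zeta/t)\sim\mathbb P(G>\zeta)=2c_1/d$. This is (S1). The Gaussian density is $O(\zeta/n)$ within distance $\Delta/(st)=o(1/\zeta)$ of $\zeta/t$. Hence the probability in (S2) is $O(\Delta\zeta/(sn))$, which is $o(n^{-2})$ when $\alpha>4$.

For Corollary 5, $\mathcal A_1=[-1,1]$ and $s=d$. So $d\,\mathbb P(|stG|\le1)\to2/\sqrt{2\pi}$, which is (S1). Theorem 4 gives both results. □

### B.3 Proof of Proposition 2

The claims for $\gamma_2<g$ are immediate from (6). Divergence as $\gamma_2\downarrow g$ follows from (4) with $\pi_0=e^{-\mu}$. As $\gamma_2\to\infty$ we have $N/\mu\to1$, so $\mathcal R(N)\to\gamma_1/(1-\gamma_1)$ by scale invariance and continuity.

It remains to show that $\mathbb EH^2$ decreases strictly in $\mu$. Let $\lambda=\lambda(\mu)$ be the root in (3), and set
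$$p_\mu(x)=e^{-x}\,\mathbb Ee^{-\lambda xN}=\exp\big(-x-\mu(1-e^{-\lambda x})\big).$$
Then $\int_0^\infty p_\mu=\mathbb EH=\gamma_1$ and $\int_0^\infty xp_\mu(x)\,dx=\mathbb EH^2$.

Take $\mu'>\mu$, with root $\lambda'$. Since the first integral is fixed, $\lambda'<\lambda$. The ratio $(1-e^{-\lambda'x})/(1-e^{-\lambda x})$ is strictly increasing in $x$, because $x\mapsto x/(e^x-1)$ is strictly decreasing. So $p_{\mu'}-p_\mu$ changes sign at most once, from positive to negative. Its integral is zero, so it does change sign, at some $x_0$. Therefore
$$\int_0^\infty x\,(p_{\mu'}-p_\mu)\,dx=\int_0^\infty(x-x_0)(p_{\mu'}-p_\mu)\,dx<0.\qquad\square$$

### B.4 Proof of Theorem 3

**Step 1. Construction.** Here $s=d^4$. Choose $c_1,\dots,c_K>0$ so that (7) gives the prescribed $g_k$, and set
$$\kappa_k=\frac{2c_k}{\mathbb E[G^{-1/4}\mathbf 1\{G>0\}]},\qquad p_k=\frac1{10}+\frac k{100K},\qquad\tau_k=s^{-p_k},\qquad r_l=l^{10}.$$
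For each $l\ge l_0$ and each $k$, place a *plateau of type $k$* in $[r_l,r_{l+1}]$, with

- left endpoint $r_l+(k-\tfrac12)(r_{l+1}-r_l)/K$;
- length $\kappa_k(r_{l+1}-r_l)\,r_l^{-1/4}$;
- height $r_l^{-p_k}$.

Take $l_0$ so large that $r_{l+1}\le2r_l$, each plateau lies in its block, and the plateaus are more than $2$ apart.

Convolve the resulting step function with a smooth probability density supported in $[-1,1]$, and call the result $\xi$. Let $\mathcal A_k$ be the part of $\{\xi>0\}$ that comes from type $k$. Put $\phi(z)=z+\int_0^z\xi$. This function is smooth, $1\le\phi'\le2$, and $\phi'(z)-1=O(|z|^{-1/10})$.

**Step 2. The margin.** The event $u>s\log n$ has probability $o(n^{-2})$. There are $O((s\log n)^{1/10})=O(n^{0.4}\log n)$ plateau endpoints below $2s\log n$. The variable $u$ is within $\Delta+1$ of a given endpoint with probability $O(\Delta/s)=O(n^{-2.5})$. Summing over endpoints gives (S2).

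Outside these events, a positive $\xi(u)$ equals a plateau height, which is at least $(s\log n)^{-0.11}\ge n^{-0.45}$. This gives the last condition in (S1). Also $n^{-0.45}\le\tau_k\le1$ and $\tau_{k+1}/\tau_k\to0$.

**Step 3. The intensities.** Let $\varphi$ be the standard Gaussian density and $\bar r_l=r_l/s$. Since $d=s^{1/4}$, the probability that $u$ lies in the type-$k$ plateau of block $l$ equals
$$\frac{\kappa_k}d\,(\bar r_{l+1}-\bar r_l)\,\bar r_l^{-1/4}\,\frac{\varphi(x_l/t)}t\qquad\text{for some }x_l\in[\bar r_l,\bar r_{l+1}].$$
On this plateau, away from its endpoints, $\xi^2/\tau_k^2=\bar r_l^{-2p_k}$. By Step 2, the neighborhoods of the endpoints are negligible.

The mesh of $(\bar r_l)$ tends to zero on bounded sets. The step functions in the resulting Riemann sums are dominated by $Cx^{-1/4}\varphi(x/4)$. So for every bounded continuous $\psi$,
$$d\,\mathbb E\big[\psi(\xi(u)^2/\tau_k^2);\,u\in\mathcal A_k\big]\to\kappa_k\int_0^\infty\psi(x^{-2p_k})\,x^{-1/4}\varphi(x)\,dx.$$
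This proves (S1), where $\nu_k$ is the law of $Y^{-p_k}$ for a chi-square variable $Y$ with $3/4$ degrees of freedom. Theorem 4 gives convergence, the formula (8), and assertion 3.

**Step 4. The shape of the curve.** Apply (4) to $Z_k$ just above $g_k$. Just below $g_k$, apply it to $Z_{k+1}$, or use the first line of (8) if $k=K$. On both sides,
$$R_\infty(\gamma_2)\ge\sigma^2\,\frac{\min\{e^{-M_k},\gamma_1\}}{|e^{-M_k}-\gamma_1|}.$$
The denominator is $O(|\gamma_2-g_k|)$, which gives assertion 1.

The limit as $\gamma_2\to0$ is explicit in (8). The law $\nu_1$ has a finite mean because $p_1<3/8$. So $Z_1/\mu_1$ tends to a positive constant as $\gamma_2\to\infty$. Scale invariance and continuity of $\mathcal R$ give assertion 2. □

## C Useful Lemmas

**Lemma 7 (Weighted least squares).** *Assume (A1)(A2). Let $z_j=z(x_j)\in[0,\infty]$, where the function $z$ may depend on $n$ and on the initialization, but not on the data. Suppose that the empirical law of $(z_j)$ converges weakly, in probability, to that of an admissible $Z$. Let*
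$$F(b)=\frac1n\sum_j\frac{(y_j-\langle b,x_j\rangle)^2}{z_j},$$
*with the conventions $0/0=0$ and $a/0=\infty$ for $a>0$. Then w.h.p. $\min F\le C$, and $F(b)\ge c\|b-\beta\|^2-C$ for all $b$. Every random $\hat b$ with $F(\hat b)\le\min F+o(1)$ in probability satisfies $\|\hat b-\beta\|^2\to\sigma^2\mathcal R(Z)$.*

**Proof.** Choose $0<z_-<z_+<\infty$ with $\mathbb P(Z\le z_-)<\gamma_1<\mathbb P(Z<z_+)$. Put $S_-=\{j:z_j\le z_-\}$ and $S_+=\{j:z_j<z_+\}$. W.h.p. $|S_-|\le d-\eta n$ and $|S_+|\ge d+\eta n$ for some $\eta>0$, so Lemma 6 applies to both sets.

For $\ell>\max\{z_+,1/z_-\}$, let $z_j^\ell$ be $z_j$ clipped to $[1/\ell,\ell]$. Let $F_\ell$ be the corresponding objective and $b_\ell$ its minimizer. The constants in Steps 1 and 2 do not depend on $\ell$.

**Step 1. Boundedness.** The weights on $S_+$ are at least $1/z_+$. So both $F$ and $F_\ell$ are at least $c\|b-\beta\|^2-C$, and the Hessian of $F_\ell$ is at least $cI$.

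Let $\delta$ be the minimum-norm solution of $X_{S_-}^\top\delta=\varepsilon_{S_-}$. Then $\|\delta\|\le C$, and $\beta+\delta$ fits $S_-$ exactly. All other weights are at most $1/z_-$. Hence $\min F\le C$ and $\min F_\ell\le C$, and both $\hat b$ and $b_\ell$ are bounded w.h.p.

**Step 2. Clipping the weights.** Let $\rho=y-X^\top b_\ell$. The samples with $z_j<1/\ell$ have weight $\ell$ in $F_\ell$, so $\sum_{z_j<1/\ell}\rho_j^2\le Cn/\ell$.

By Lemma 6 there is $\delta'$ with $\|\delta'\|\le C/\sqrt\ell$ such that $\langle\delta',x_j\rangle=\rho_j$ when $z_j<1/\ell$, and $\langle\delta',x_j\rangle=0$ on the rest of $S_-$. Passing from $b_\ell$ to $b_\ell+\delta'$ removes the first group of residuals and leaves the rest of $S_-$ unchanged. Outside $S_-$ we have $1/z_j\le1/z_j^\ell\le1/z_-$. Therefore
$$\min F\le F(b_\ell+\delta')\le\min F_\ell+C/\sqrt\ell.$$
Conversely, $1/z_j^\ell\le1/z_j+1/\ell$ gives $F_\ell(\hat b)\le F(\hat b)+C/\ell$. By strong convexity of $F_\ell$,
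$$\|\hat b-b_\ell\|^2\le C/\sqrt\ell+o(1).\tag{16}$$

**Step 3. Bounded weights.** Fix $\ell$. Let $\Gamma=n^{-1}\sum_jx_jx_j^\top/z_j^\ell$, and let $\Gamma_j$ be this sum without its $j$-th term. W.h.p. all these matrices have their spectra in a fixed compact subset of $(0,\infty)$. Put $T_p=n^{-1}\operatorname{tr}\Gamma^{-p}$ for $p=1,2$.

Given the initialization, $\Gamma_j$ is independent of $x_j$, even though $z_j$ is not. Concentration of Gaussian quadratic forms gives
$$\big|x_j^\top\Gamma_j^{-p}x_j-\operatorname{tr}\Gamma_j^{-p}\big|\le n^{2/3}\quad\text{for all }j,\text{ w.h.p.}$$
Eigenvalue interlacing gives $\operatorname{tr}\Gamma_j^{-p}=nT_p+O(1)$.

Set $H_j=T_1/(T_1+z_j^\ell)$. By the Sherman–Morrison formula, uniformly in $j$,
$$\frac{x_j^\top\Gamma^{-1}x_j}{nz_j^\ell}=H_j+o(1),\qquad\frac{x_j^\top\Gamma^{-2}x_j}n=T_2(1-H_j)^2+o(1).$$
Write a bar for the average over $j$, and note that $(1-H_j)/z_j^\ell=H_j/T_1$. Expanding $\operatorname{tr}(\Gamma^{-1}\Gamma)$ and $\operatorname{tr}(\Gamma^{-2}\Gamma)$ gives
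$$\overline H=\gamma_1+o(1),\qquad T_1=\frac{T_2}{T_1}\,\overline{H(1-H)}+o(1).\tag{17}$$
Let $Z^\ell$ be $Z$ clipped to $[1/\ell,\ell]$. The first identity shows that $1/T_1$ converges to the root $\lambda$ in (3) for $Z^\ell$.

Finally, $b_\ell-\beta=B\varepsilon$, where $B=n^{-1}\Gamma^{-1}X\operatorname{diag}(1/z_j^\ell)$ is independent of $\varepsilon$ and has norm $O(n^{-1/2})$. By (11) and (17),
$$\|b_\ell-\beta\|^2=\sigma^2\|B\|_F^2+o(1)=\sigma^2\,\frac{T_2}{T_1^2}\,\overline{H^2}+o(1)=\sigma^2\,\frac{\overline{H^2}}{\overline{H(1-H)}}+o(1)\to\sigma^2\mathcal R(Z^\ell).$$
Let $n\to\infty$ and then $\ell\to\infty$. The bound (16) and the continuity of $\mathcal R$ complete the proof. □
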